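# OPTIMAL FINITE REDUCTION OF CONVEX CONSTRAINT SYSTEMS WITH STABLE ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a possibly infinite system of convex inequalities in $n$ variables, with the violation averaged over a probability measure on the index set. Suppose that this mean residual has a stable error bound at a solution, with condition number at most $\kappa$. We prove that a weighted subsystem of $O(\kappa n/\varepsilon^2)$ inequalities keeps the error bound and a fraction $1-\varepsilon$ of its modulus. This order is optimal when $\kappa\ge4$, $\varepsilon\le1/4$, and $n\ge C\log(\kappa/\varepsilon)$. The upper bound comes from a sparsification theorem for arbitrary nonnegative sublinear functions, which needs no symmetry and has no logarithmic factors. That theorem also removes the logarithms from known size bounds for balanced directed cuts and for the logistic loss. The proofs give existence, not efficient algorithms.

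**Key words.** error bounds, semi-infinite systems, subdifferential, sparsification, discrepancy

**AMS subject classifications.** 49J52, 52A27, 90C31, 90C34

## 1. Introduction.

A convex function $f$ on a normed space $X$ has an *error bound* with constant $\tau>0$ if
$$\tau\, d(x,S_f)\le [f(x)]_+,\qquad S_f:=\{x: f(x)\le0\}.$$
The supremum of the constants that work on all of $X$ is denoted $\operatorname{Er}f$. For $\bar x$ with $f(\bar x)=0$, the supremum of those that work near $\bar x$ is denoted $\operatorname{Er}f(\bar x)$.

Kruger, Ngai, and Théra [10] proved that the local modulus stays away from zero under small perturbations of $f$ exactly when
$$\varsigma(f,\bar x):=d(0,\operatorname{Bdry}\partial f(\bar x))>0. \tag{1}$$
We then call the error bound *stable*. Related characterizations are in [9, 14, 17].

These papers also treat systems
$$f_t(x)\le0\quad\text{for all }t\in T \tag{2}$$
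through the function $f=\sup_t f_t$. When $0\in\operatorname{int}\partial f(\bar x)$, the stability result [10, Theorem 18] requires every active constraint to remain active. Discretization, which is how semi-infinite systems are usually computed, violates this requirement by discarding almost all constraints. So how many constraints actually carry a stable error bound?

For the supremum, the answer is exponential. If $f_t(x)=\langle t,x\rangle$, with $t$ on the Euclidean unit sphere of $\mathbb R^n$, then $\varsigma(f,0)=1$. Yet for any $N$ of these constraints there is a unit vector at which all of them are at most $\sqrt{2\log N/n}$. The loss incurred by small subsystems is the subject of the quantitative Steinitz theorem [1, 6].

We answer the question for the *mean residual*
$$r_\mu(x):=\int_T[f_t(x)]_+\,d\mu(t), \tag{3}$$
where $\mu$ is a probability measure. For finite $T$ this is the usual weighted $\ell_1$ penalty. A *weighted subsystem of size $N$* is a probability measure $\nu$ concentrated on $N$ indices.

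Let $\dim X=n$, and let $\bar x$ solve (2). Suppose that $r_\mu$ satisfies (1), and put
$$\kappa:=\frac{\max_{\|u\|=1}r_\mu'(\bar x;u)}{\varsigma(r_\mu,\bar x)}.$$

- Some weighted subsystem of size $O(\kappa n/\varepsilon^2)$ reproduces $r_\mu'(\bar x;\cdot)$, and hence the error bound modulus, within a factor $1\pm\varepsilon$ (Theorem 6).
- In the parameter range stated in the abstract, this size is necessary even if one only wants to keep a fraction $1-\varepsilon$ of the modulus (Theorem 8).
- Without stability there is no bound on the size, even for $n=3$ (Example 9).

The main step is Theorem 3. For any $\alpha\ge1$, every average $p$ of nonnegative sublinear functions on $\mathbb R^n$ can be replaced by an average $q$ of $O(\alpha n/\varepsilon^2)$ of them so that
$$|q(x)-p(x)|\le\varepsilon\big(p(x)+\alpha^{-1}p(-x)\big)\quad\text{for all }x. \tag{4}$$

The closest earlier results concern symmetric functions. For sums of absolute values of linear forms, Reis and Rothvoss [15] obtained $O(n/\varepsilon^2)$ terms, removing the logarithm from Talagrand's bound [16]. Sums of seminorms were treated, with logarithmic factors, in [7]. We also recall a 2026 preprint extending [15] to seminorms, and we claim no novelty for the symmetric case.

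Constraint violations are one-sided. If $p(-x)\le\kappa p(x)$, an error of the symmetric form $\varepsilon(p(x)+p(-x))$ gives relative accuracy $\varepsilon$ only with $\kappa^2n/\varepsilon^2$ terms. Linear dependence on the asymmetry was known for special families, with additional logarithmic factors [2, 12]. Estimate (4) gives it for all families, without logarithms.

Section 2 proves (4). Sections 3 and 4 apply it to local and global error bounds. Throughout, $1\le n=\dim X<\infty$, sublinear functions are finite-valued, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants.

## 2. Sparse approximation of sublinear functions.

Fix $\alpha\ge1$. For a nonnegative sublinear function $p$, set
$$h_p(x):=p(x)+\alpha^{-1}p(-x).$$
This function is sublinear, and
$$p(x)\le h_p(x),\qquad p(-x)\le\alpha h_p(x),\qquad h_p(-x)\le\alpha h_p(x). \tag{5}$$
The last inequality shows that
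$$|q-p|\le\delta h_p\quad\Longrightarrow\quad h_q\le(1+2\delta)h_p. \tag{6}$$

For a probability measure $P$ on $\mathbb R^k$, let $\Delta(P,v)\in[0,1]$ be the total variation distance between $P$ and its translate by $v$.

The first lemma is not new. It is the signing principle of Karingula and Lovett [8], who simplified an argument of Guo, Fang, and Lu [4]. We quote these two sources from memory and therefore include the proof.

**LEMMA 1.** *Let $P$ be a probability measure with mean $z$, concentrated on a closed convex set $D\subset\mathbb R^k$. Suppose that $\Delta(P,6v_i)\le1/3$ for $i=1,\dots,l$. Then $z+\sum_i\chi_iv_i\in D$ for some signs $\chi_i\in\{-1,1\}$.*

*Proof.* We use induction on $l$, for all $k$ at once. The case $l=0$ is clear.

Put $u=3v_l$, and let $P_\pm$ be the translates of $P$ by $\pm u$. Define a probability measure on $\mathbb R^k\times\mathbb R$ by
$$Q:=\tfrac12(P_+\vee P_-)\otimes\delta_0+\tfrac12(P_+\wedge P_-)\otimes\delta_1 .$$
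Its mean is $(z,\beta)$, where $\beta=\frac12(1-\Delta(P,6v_l))\ge1/3$. It is concentrated on the closed convex set
$$D':=\{(x,\tau):\ \tau\ge0,\ \ x+(\gamma\pm\tau)u\in D\text{ for some }\gamma\text{ with }|\gamma|\le1-\tau\},$$
where both signs are required.

Apply the inequality
$$|a\vee b-a'\vee b'|+|a\wedge b-a'\wedge b'|\le|a-a'|+|b-b'|$$
to densities with respect to a common dominating measure. It gives $\Delta(Q,(v,0))\le\Delta(P,v)$ for every $v$.

By induction, $(x,\beta)\in D'$ for some $x=z+\sum_{i<l}\chi_iv_i$. Hence $x+[\gamma-\beta,\gamma+\beta]u\subset D$ with $|\gamma|\le2/3$. This interval contains $1/3$ or $-1/3$. So $x+v_l$ or $x-v_l$ lies in $D$. □

The next proposition assigns signs to all but $O(\alpha n/\eta^2)$ terms of a sum.

**PROPOSITION 2.** *Let $p_1,\dots,p_m$ be nonnegative sublinear functions on $\mathbb R^n$, let $p=\sum_ip_i$, and let $0<\eta\le1$. There is a vector $\chi\in\{-1,0,1\}^m$ with at most $7776\,\alpha n/\eta^2$ zero coordinates such that*
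$$\Big|\sum_i\chi_ip_i(x)\Big|\le2\eta\,h_p(x)\quad\text{for all }x. \tag{7}$$

*Proof.* Write $h=h_p$. The set $\{h=0\}$ is a subspace. Every $p_i$ vanishes on it and is therefore constant on its cosets. Passing to a complement, we may assume that $h(x)>0$ for $x\ne0$.

It suffices to obtain (7) on a finite set of distinct unit vectors $x_1,\dots,x_J$ that includes the coordinate vectors and their negatives. Indeed, there are finitely many possible $\chi$. One of them thus works for infinitely many members of an increasing sequence of such sets with dense union.

*Step 1: a family of measures.* Set $A:=36$. For $a\in[0,A]^m$, consider the polyhedron
$$\Omega_a:=\Big\{(s,y)\in\mathbb R^m\times\mathbb R^n:\ \langle y,x_j\rangle\le\eta h(x_j)+\sum_ia_is_ip_i(x_j),\ \ j=1,\dots,J\Big\}.$$
It contains a ball about the origin whose radius does not depend on $a$. Its points satisfy $|y|\le K(1+|s|)$, with $K$ independent of $a$. Hence
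$$Z(a,\xi):=\int_{\Omega_a}e^{-|s|^2/2+\langle\xi,y\rangle}\,ds\,dy$$
is finite for every $\xi\in\mathbb R^n$. By dominated convergence, this integral and the corresponding first moments are continuous in $(a,\xi)$.

The function $Z(a,\cdot)$ is strictly convex, and it is coercive uniformly in $a$. It therefore has a unique minimizer $\xi=\xi(a)$, which depends continuously on $a$. Let $P_a$ be the probability measure on $\Omega_a$ with density
$$\varrho(s,y):=Z(a,\xi)^{-1}e^{-|s|^2/2+\langle\xi,y\rangle}.$$
Since $\nabla_\xi Z=0$, the mean of $P_a$ has the form $(\bar s,0)$. The vector $\bar s$ is continuous in $a$.

*Step 2: boundary identities.* Let $F_j$ be the part of $\Omega_a$ on which the $j$th inequality is tight. The outer normal of that inequality is
$$N_j=\big(-(a_ip_i(x_j))_i,\ x_j\big).$$
Let $\sigma_j$ be the measure on $F_j$ with density $\varrho/|N_j|$ with respect to $(m+n-1)$-dimensional area, and let $\lambda_j$ be its total mass. Put
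$$\ell_i:=\sum_j\lambda_jp_i(x_j),\qquad b_i:=p_i(-\xi),\qquad \Lambda:=\sum_j\lambda_jh(x_j).$$

Apply the divergence theorem on $\Omega_a$ to $\varrho$ times a constant vector field, and to the field $\varrho\cdot(0,y)$. The Gaussian decay of $\varrho$ on $\Omega_a$ justifies this. Since $y$ has mean zero, we obtain
$$\xi=\sum_j\lambda_jx_j,\qquad \bar s_i=a_i\ell_i, \tag{8}$$
$$n=\sum_j\int\langle y,x_j\rangle\,d\sigma_j=\eta\Lambda+\sum_{i,j}a_ip_i(x_j)\int s_i\,d\sigma_j. \tag{9}$$
By (8) and sublinearity, $h(\xi)\le\Lambda$. Together with (5), this gives
$$\sum_i\ell_i\le\Lambda,\qquad \sum_ib_i=p(-\xi)\le\alpha\Lambda. \tag{10}$$

To estimate the integrals in (9), fix $i,j$ and take $k\in\partial p_i(x_j)$. Then $\langle k,\cdot\rangle\le p_i$, with equality at $x_j$. Consequently the vector $v=(e_i,a_ik)$ satisfies $F_j+\tau v\subset F_j$ for all $\tau\ge0$, and so
$$\int_{F_j}\varrho(\cdot+\tau v)\le\int_{F_j}\varrho .$$
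Differentiating at $\tau=0$ gives
$$\int s_i\,d\sigma_j\ge a_i\langle k,\xi\rangle\lambda_j\ge-a_ib_i\lambda_j .$$
Substitution in (9) yields
$$n\ge\eta\Lambda-\sum_ia_i^2b_i\ell_i. \tag{11}$$

*Step 3: the choice of $a$.* The functions
$$\varphi_i(a):=a_i\bar s_i+2a_i^2b_i=a_i^2(\ell_i+2b_i)$$
are continuous, and $\varphi_i(a)=0$ when $a_i=0$. Consider the map that sends $a$ to the projection of $(a_i+\eta-\varphi_i(a))_i$ onto $[0,A]^m$. By Brouwer's theorem it has a fixed point $a$. No coordinate of this point is zero, and
$$\varphi_i(a)\le\eta\ \text{ for all }i,\qquad \varphi_i(a)=\eta\ \text{ if }a_i<A. \tag{12}$$

In particular $a_i^2b_i\le\eta/2$. By (10) and (11), $\Lambda\le2n/\eta$. Therefore
$$\sum_i(\ell_i+2b_i)\le3\alpha\Lambda\le6\alpha n/\eta .$$
Let $I:=\{i:a_i=A\}$. Each $i\notin I$ contributes at least $\eta/A^2$ to this sum. Thus at most $6A^2\alpha n/\eta^2=7776\,\alpha n/\eta^2$ indices lie outside $I$.

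*Step 4: the signs.* Since $p_i\ge0$, increasing $s_i$ keeps a point in $\Omega_a$. Given the other coordinates, $s_i$ is therefore a standard Gaussian variable conditioned on an interval $[\gamma,\infty)$, where $\gamma=-\infty$ is allowed.

The conditional mean is always nonnegative. If $\gamma\ge0$, the maximum of the conditional density equals this mean. Otherwise the maximum is at most $\sqrt{2/\pi}$. For $i\in I$, the expectation of the maximum is thus at most
$$\sqrt{2/\pi}+\bar s_i\le\sqrt{2/\pi}+1/36<1,$$
by (12).

A unimodal density on the line and its translate by $\delta>0$ are at total variation distance at most $\delta$ times the maximum of the density. Hence $\Delta(P_a,e_i/6)\le1/6$ for $i\in I$.

Apply Lemma 1 to $P_a\otimes P_a$, the set $\Omega_a\times\Omega_a$, and the vectors
$$v_i=\big((e_i,0),(-e_i,0)\big)/A,\qquad i\in I.$$
Its hypothesis holds because $\Delta(P_a\otimes P_a,6v_i)\le2\Delta(P_a,e_i/6)\le1/3$.

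Extend the resulting signs by zero outside $I$. Then both points $(\bar s\pm\chi/A,\,0)$ lie in $\Omega_a$. By (12) and (5), this gives
$$\Big|\sum_i\chi_ip_i(x_j)\Big|\le\eta h(x_j)+\sum_ia_i\bar s_ip_i(x_j)\le2\eta h(x_j)$$
for every $j$. □

**THEOREM 3.** *Let $(T,\mu)$ be a probability space. Let $p_t$, $t\in T$, be nonnegative sublinear functions on $X$ such that $t\mapsto p_t(x)$ is integrable for each $x$, and put $p=\int p_t\,d\mu$. For any $\alpha\ge1$ and $0<\varepsilon\le1$, there is a probability measure $\nu$ concentrated on at most $C\alpha n/\varepsilon^2$ points of $T$ such that $q=\int p_t\,d\nu$ satisfies (4).*

*Proof.* We first treat a finite sum $p=\sum_ip_i$ and allow arbitrary nonnegative weights. Put $B=7776\,\alpha n$ and $M=4050B/\varepsilon^2$.

Suppose that the current sum $p^{(k)}$ has $m_k>M$ terms. Apply Proposition 2 to these terms with $\eta_k=\sqrt{2B/m_k}$. At least half of them receive a sign. After replacing $\chi$ by $-\chi$ if necessary, at least a quarter receive the sign $-1$. Multiplying the $i$th term by $1+\chi_i$ gives a sum $p^{(k+1)}$ with
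$$m_{k+1}\le\tfrac34m_k,\qquad |p^{(k+1)}-p^{(k)}|\le2\eta_kh_{p^{(k)}}.$$
Stop when at most $M$ terms remain. Then
$$\sum_k\eta_k\le\frac{\sqrt{2B/M}}{1-\sqrt{3/4}}\le\frac\varepsilon6 .$$
By (6), $h_{p^{(k)}}\le e^{2/3}h_p\le2h_p$ at every stage. The total error is therefore at most $\varepsilon h_p$.

Next consider an integral. For almost every $t$, the function $p_t$ vanishes on the subspace $\{h_p=0\}$. By the strong law of large numbers, empirical means of the $p_t$ converge almost surely to $p$ on a countable dense set. By convexity, they converge uniformly on compact sets. Since $h_p$ is positive on the unit sphere of a complement of that subspace, some finite mean $p'$ satisfies $|p'-p|\le(\varepsilon/4)h_p$.

Apply the finite case to $p'$ with accuracy $\varepsilon/2$. By (6), the total error is again at most $\varepsilon h_p$.

It remains to normalize the weights. Apply the result just proved, with accuracy $\varepsilon/6$, to the functions $p_t(x)+|\tau|$ on $X\times\mathbb R$. Evaluation at $(0,1)$ shows that the total weight $W$ satisfies $|W-1|\le\varepsilon/3$. After division by $W$, the error at $(x,0)$ is at most
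$$W^{-1}(\varepsilon/6+\varepsilon/3)\,h_p(x)\le\varepsilon h_p(x).\qquad□$$

*Remark 4.* The idea of measuring the set of linear minorants of a randomly weighted sum is due to Reis and Rothvoss [15]. They use the separate convexity of the volume of a Minkowski difference. The translation of faces in Step 2 is a weighted counterpart of that property.

For even functions, the existence of any linear minorant makes zero a minorant. This fails without symmetry. The factor $e^{\langle\xi,y\rangle}$ restores it by centering the minorants at zero. Inequality (11) measures the cost of this centering, and the fixed point confines the cost to $O(\alpha n/\eta^2)$ terms.

## 3. Reduction and local error bounds.

We adopt the setting of [10]. The index set $T$ is a compact Hausdorff space, each $f_t:X\to\mathbb R$ is convex, and $t\mapsto f_t(x)$ is continuous for each $x$. Put $f=\sup_tf_t$, assume that $f(\bar x)=0$, and let
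$$T(\bar x):=\{t:f_t(\bar x)=0\}.$$
The directional derivative of $[f_t]_+$ at $\bar x$ is the nonnegative sublinear function
$$p_t(u):=\begin{cases}[f_t'(\bar x;u)]_+,&t\in T(\bar x),\\ 0,&t\notin T(\bar x).\end{cases} \tag{13}$$
For a Borel probability measure $\mu$, dominated convergence gives $r_\mu'(\bar x;\cdot)=\int p_t\,d\mu$.

**PROPOSITION 5.** *In this setting:*

(i) $\varsigma(r_\mu,\bar x)=\min_{\|u\|=1}r_\mu'(\bar x;u)$;

(ii) *if this number is positive, then $S_{r_\mu}=\{\bar x\}$ and $\operatorname{Er}r_\mu=\operatorname{Er}r_\mu(\bar x)=\varsigma(r_\mu,\bar x)$;*

(iii) *it is positive for some $\mu$ if and only if $0\in\operatorname{int}\partial f(\bar x)$.*

*Proof.* The set $\partial r_\mu(\bar x)$ contains zero and has support function $r_\mu'(\bar x;\cdot)$. This gives (i).

By convexity, $r_\mu(x)\ge\varsigma(r_\mu,\bar x)\|x-\bar x\|$ for all $x$. The constant is approached along a minimizing direction in (i). This proves (ii). Since $r_\mu\le[f]_+$, it also proves the "only if" part of (iii).

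Conversely, let $0\in\operatorname{int}\partial f(\bar x)$. We have $f'(\bar x;u)=\sup_{t\in T(\bar x)}f_t'(\bar x;u)$ by [10, formula (13)]. So the open sets $\{u:f_t'(\bar x;u)>0\}$, $t\in T(\bar x)$, cover the unit sphere. Take $\mu$ uniform on the indices of a finite subcover. □

Suppose that $\varsigma:=\varsigma(r_\mu,\bar x)>0$. Define
$$L:=\max_{\|u\|=1}r_\mu'(\bar x;u),\qquad \kappa:=\frac L\varsigma,\qquad \alpha:=\max_{\|u\|=1}\frac{r_\mu'(\bar x;-u)}{r_\mu'(\bar x;u)}. \tag{14}$$
Then $1\le\alpha\le\kappa$, and the asymmetry $\alpha$ does not depend on the norm.

Following [10], we call $g$ a *$\delta$-perturbation* of a function $\phi$ near $\bar x$ if $g(\bar x)=\phi(\bar x)$ and
$$\limsup_{x\to\bar x}\frac{|g(x)-\phi(x)|}{\|x-\bar x\|}\le\delta .$$

**THEOREM 6.** *Suppose that $\varsigma=\varsigma(r_\mu,\bar x)>0$, and let $0<\varepsilon<1$. There is a weighted subsystem $\nu$ of size at most $C\alpha n/\varepsilon^2\le C\kappa n/\varepsilon^2$ with the following properties.*

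(i) *One has*
$$(1-\varepsilon)\,\partial r_\mu(\bar x)\subseteq\partial r_\nu(\bar x)\subseteq(1+\varepsilon)\,\partial r_\mu(\bar x),$$
*and $r_\nu$ is an $\varepsilon L$-perturbation of $r_\mu$ near $\bar x$.*

(ii) *The error bound of $r_\nu$ is stable, its modulus lies between $(1-\varepsilon)\varsigma$ and $(1+\varepsilon)\varsigma$, and*
$$(1-\varepsilon)\varsigma\,\|x-\bar x\|\le r_\nu(x)\quad\text{for all }x\in X. \tag{15}$$

(iii) *Let $T_0$ be the set of atoms of $\nu$ in $T(\bar x)$, and let $0\le\delta<(1-\varepsilon)\varsigma$. Let $g_t:X\to\mathbb R$, $t\in T$, be convex, with $g_t(\bar x)\le0$. If $g_t$ is a $\delta$-perturbation of $f_t$ near $\bar x$ for each $t\in T_0$, then $g=\sup_tg_t$ satisfies*
$$\operatorname{Er}g\ge(1-\varepsilon)\varsigma-\delta .$$

*Proof.* Apply Theorem 3 to the functions (13), with $\alpha$ from (14) and accuracy $\varepsilon/2$. This gives
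$$|r_\nu'(\bar x;u)-r_\mu'(\bar x;u)|\le\varepsilon\,r_\mu'(\bar x;u)\quad\text{for all }u,$$
which is equivalent to the inclusions in (i). The difference quotients of a finite convex function converge uniformly on the unit sphere, so the second claim in (i) follows. Assertion (ii) now follows from Proposition 5.

For (iii), take a unit vector $u$. Since $\nu$ is a probability measure and $\int p_t(u)\,d\nu\ge(1-\varepsilon)\varsigma$, some $t\in T_0$ has $f_t'(\bar x;u)\ge(1-\varepsilon)\varsigma$. For this index,
$$g_t(\bar x)=0,\qquad g_t'(\bar x;u)\ge(1-\varepsilon)\varsigma-\delta .$$
By convexity, $g(x)\ge((1-\varepsilon)\varsigma-\delta)\|x-\bar x\|$ for all $x$. In particular $S_g=\{\bar x\}$, and (iii) follows. □

*Remark 7.* In [10, Theorem 18(i)(a)], all constraints must be perturbed only slightly, and all of $T(\bar x)$ must stay active. In (iii), this is required only on $T_0$. The other constraints may be deleted, or replaced by arbitrary convex constraints that $\bar x$ satisfies. The modulus retained is that of $r_\mu$, which can be smaller than that of $f$.

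The size in Theorem 6 cannot be reduced, even if only (15) is required.

**THEOREM 8.** *Let $\kappa\ge4$, $0<\varepsilon\le1/4$, and $n\ge C\log(\kappa/\varepsilon)$. There exist a norm on $\mathbb R^n$, a finite system of sublinear constraints, and a probability measure $\mu$ such that, at $\bar x=0$:*

(i) *$\varsigma=\varsigma(r_\mu,0)>0$ and $L/\varsigma\le\kappa$;*

(ii) *every weighted subsystem satisfying (15) has size at least $c\kappa n/\varepsilon^2$.*

*Proof.* Set
$$\theta:=\frac1{\lfloor\kappa/2\rfloor}\le\frac12,\qquad k:=2\Big\lfloor\frac n{8000\,\varepsilon^2}\Big\rfloor,\qquad m:=\frac k\theta .$$
If $C$ is large, then $\varepsilon k\ge2$ and $m/2\ge c\kappa n/\varepsilon^2$. Write $[m]=\{1,\dots,m\}$ and $w(S)=\sum_{i\in S}w_i$.

*Step 1: a family of sets.* Let $w\in\mathbb R^m_+\setminus\{0\}$ have at most $m/2$ nonzero coordinates. We claim that a uniformly random $k$-subset $S$ of $[m]$ satisfies
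$$w(S)<(1-2\varepsilon)\,\theta\,w([m]) \tag{16}$$
with probability at least $\pi_0:=\varepsilon m^{-2}e^{-32\varepsilon^2k}$.

Choose a set $E$ of $M=m/2$ indices containing the support of $w$. Put $l=\lfloor(1-3\varepsilon)k/2\rfloor$, so that $|l-k/2|\le2\varepsilon k$.

For a binomial variable $Y$ with parameters $(M,\theta)$ and an integer $0\le j\le M$,
$$\Pr(Y=j)\ge\frac1{M+1}\exp\Big(-\frac{(j-M\theta)^2}{M\theta(1-\theta)}\Big).$$
This follows from [3, Theorem 11.1.4] by bounding relative entropy by the $\chi^2$-divergence. For independent copies $Y,Y'$, we obtain
$$\Pr(|S\cap E|=l)=\frac{\Pr(Y=l)\Pr(Y'=k-l)}{\Pr(Y+Y'=k)}\ge m^{-2}e^{-32\varepsilon^2k}.$$
Given this event, $w(S)$ has mean at most $(1-3\varepsilon)\theta w([m])$. By Markov's inequality, (16) then has conditional probability at least $\varepsilon$. This proves the claim.

Each event (16) is cut out of $\{0,1\}^m$ by a half-space. By Sauer's lemma there are at most $2^{(m+1)^2}$ such events. A union bound therefore gives $J_0=\lceil(m+1)^2/\pi_0\rceil$ sets of size $k$ such that every $w$ as above satisfies (16) for one of them. If $C$ is large, then
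$$\log J_0\le\frac n{125}+4\log\frac{\kappa n}{\varepsilon^2}+\log\frac2\varepsilon\le\frac{n-1}{32}-\log2 .$$

*Step 2: the system.* Take a maximal family of unit vectors $u_1,\dots,u_J\in\mathbb R^{n-1}$ with $|\langle u_j,u_{j'}\rangle|\le1/4$ for $j\ne j'$. By maximality it spans $\mathbb R^{n-1}$. The standard estimate for spherical caps gives $J\ge\frac12e^{(n-1)/32}\ge J_0$.

List all the sets from Step 1 as $S_1,\dots,S_J$, with repetitions if necessary. On $\mathbb R^{n-1}\times\mathbb R$, define
$$U(x):=\max_j|\langle u_j,x\rangle|,\qquad \|(x,\tau)\|:=\max\{U(x),|\tau|\},$$
$$f_0(x,\tau):=\theta\tau,\qquad f_i(x,\tau):=\max_{j:\,i\in S_j}|\langle u_j,x\rangle|-\tau\quad(i\in[m]).$$
An empty maximum is zero. Give the index $0$ mass $1/2$ and every other index mass $1/(2m)$.

Each $S_j$ has $\theta m$ elements, so
$$r_\mu(x,\tau)\ge\tfrac\theta2\big([U(x)-\tau]_++[\tau]_+\big)\ge\tfrac\theta2\|(x,\tau)\|,$$
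with equality at $(0,1)$. Also $r_\mu\le\|\cdot\|$. Hence $\varsigma=\theta/2$ and $L/\varsigma\le\kappa$.

*Step 3: subsystems.* Let $\nu$ satisfy (15), and put $W=\nu([m])$. Evaluation at $(0,1)$ gives $W\le(1+\varepsilon)/2$. Evaluation at $(u_j,1/4)$ gives
$$\tfrac14\theta(1-W)+\tfrac34\nu(S_j)\ge\tfrac12(1-\varepsilon)\theta .$$
It follows that $W>0$ and
$$\frac{3\nu(S_j)}\theta\ge1-2\varepsilon+W\ge3(1-2\varepsilon)W\quad\text{for all }j.$$
So the restriction of $\nu$ to $[m]$ satisfies (16) for none of the sets $S_j$. By Step 1, it has more than $m/2$ atoms. □

An error bound without stability gives no control of the size.

*Example 9.* Let $m\ge3$. In $\mathbb R^3$, take
$$f_t(x)=x_1\cos t+x_2\sin t-x_3,\qquad t=2\pi j/m,\quad j=1,\dots,m,$$
with $\mu$ uniform. Hoffman's theorem [5] gives $r_\mu$ a global error bound, but $\varsigma(r_\mu,0)=0$. Deleting any constraint enlarges the solution cone. So no proper subsystem bounds the distance to that cone.

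The reduction also applies to residuals between the mean and the supremum. For $0<\beta\le1$, the mean of the worst $\beta$-fraction of the violations is
$$R_{\mu,\beta}(x):=\min_{\tau\ge0}\Big\{\tau+\frac1\beta\int_T[f_t(x)-\tau]_+\,d\mu(t)\Big\}.$$
It equals $r_\mu$ when $\beta=1$. As $\beta\downarrow0$, it increases to the essential supremum of $[f_t(x)]_+$.

**COROLLARY 10.** *Under the assumptions of Theorem 6, there is a weighted subsystem $\nu$ of size at most $C\alpha n/(\beta\varepsilon^2)$ such that*
$$|R_{\nu,\beta}'(\bar x;\cdot)-R_{\mu,\beta}'(\bar x;\cdot)|\le\varepsilon R_{\mu,\beta}'(\bar x;\cdot).$$
*In particular, the two error bound moduli agree within a factor $1\pm\varepsilon$.*

*Proof.* Put $q_t(u,\tau)=[p_t(u)-\tau]_+$, $q_\mu=\int q_t\,d\mu$, and $p=\int p_t\,d\mu$. As a functional of the violation $t\mapsto[f_t(x)]_+$, the residual is positively homogeneous and continuous on $L_1(\mu)$. Hence
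$$R_{\mu,\beta}'(\bar x;u)=\min_{\tau\ge0}\{\tau+q_\mu(u,\tau)/\beta\},$$
and the same formula holds for $\nu$.

For $\tau\ge0$, we have $q_\mu(-u,-\tau)=p(-u)+\tau$ and $p(u)\le\tau+q_\mu(u,\tau)$. Theorem 3, with parameters $\alpha/\beta$ and $\varepsilon/2$, gives
$$\frac{|q_\nu-q_\mu|}\beta\le\frac\varepsilon2\Big(\frac{q_\mu}\beta+p(u)+\tau\Big)\le\varepsilon\Big(\tau+\frac{q_\mu}\beta\Big)$$
at $(u,\tau)$. Minimizing over $\tau\ge0$ proves the estimate. The moduli are computed as in Proposition 5. □

## 4. Reduction and global error bounds.

We now approximate the residual on the whole space, with no reference point. Let $(T,\mu)$ be a probability space, and suppose that
$$f_t(x)=\max_{(a,b)\in A_t}\big(\langle a,x\rangle-b\big), \tag{17}$$
where the sets $A_t\subset X^*\times\mathbb R$ are nonempty and compact, and their support functions are pointwise integrable in $t$. Define
$$\omega_\mu(x):=\int_T\Big[\max_{(a,b)\in A_t}\big(b-\langle a,x\rangle\big)\Big]_+\,d\mu(t).$$
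This function is convex and Lipschitz. For affine constraints it is the mean slack $\int[-f_t(x)]_+\,d\mu$.

**THEOREM 11.** *For a system of the form (17), any $\alpha\ge1$, and $0<\varepsilon\le1$, there is a weighted subsystem $\nu$ of size at most $C\alpha n/\varepsilon^2$ such that*
$$|r_\nu(x)-r_\mu(x)|\le\varepsilon\big(r_\mu(x)+\alpha^{-1}\omega_\mu(x)\big)\quad\text{for all }x\in X.$$

*Proof.* Apply Theorem 3 on $X\times\mathbb R$ to
$$p_t(x,\tau)=\Big[\max_{(a,b)\in A_t}\big(\langle a,x\rangle-b\tau\big)\Big]_+ .$$
The mean of these functions equals $r_\mu(x)$ at $(x,1)$ and $\omega_\mu(x)$ at $(-x,-1)$. □

Example 9 shows that a small subsystem need not retain an error bound arbitrarily close to the solution set. It does retain it beyond any prescribed distance.

**COROLLARY 12.** *For a system of the form (17), suppose that $S=S_{r_\mu}$ is nonempty and bounded and that $\operatorname{Er}r_\mu>0$. Let $L_\omega$ be a Lipschitz constant of $\omega_\mu$. For $\rho>0$, set*
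$$\alpha:=\max\Big\{1,\ \frac{L_\omega+\rho^{-1}\max_S\omega_\mu}{\operatorname{Er}r_\mu}\Big\}.$$
*For $0<\varepsilon<1$, there is a weighted subsystem $\nu$ of size at most $C\alpha n/\varepsilon^2$ such that, whenever $d(x,S)\ge\rho$,*
$$|r_\nu(x)-r_\mu(x)|\le\varepsilon r_\mu(x),\qquad (1-\varepsilon)\operatorname{Er}r_\mu\cdot d(x,S)\le r_\nu(x).$$

*Proof.* For such $x$,
$$\omega_\mu(x)\le\max_S\omega_\mu+L_\omega d(x,S)\le\alpha r_\mu(x).$$
Apply Theorem 11 with accuracy $\varepsilon/2$. □

We end with two consequences outside the theory of error bounds.

**COROLLARY 13.** *Let $\beta\ge1$ and $0<\varepsilon\le1$. In each case below, at most $C\beta n/\varepsilon^2$ of the summands, with positive weights, approximate the sum everywhere within a factor $1\pm\varepsilon$.*

(i) *The sum is $F=\sum_iF_i$, where the $F_i$ are nonnegative submodular functions on the subsets of an $n$-element set $V$, each vanishing at $\emptyset$ and $V$, and $F(V\setminus S)\le\beta F(S)$ for all $S$. This includes the cut functions of $\beta$-balanced directed graphs and directed hypergraphs.*

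(ii) *The sum is $\sum_i\phi(\langle a_i,x\rangle)$ on $\mathbb R^n$, where $\phi(u)$ is $[u]_+$, $[1+u]_+$, or $\log(1+e^u)$, and*
$$\sum_i[-\langle a_i,x\rangle]_+\le\beta\sum_i[\langle a_i,x\rangle]_+\quad\text{for all }x.$$

*Proof.* (i) The Lovász extensions
$$p_i(x)=\int_{\mathbb R}F_i(\{v:x_v>\tau\})\,d\tau$$
are nonnegative and sublinear [11]. They agree with $F_i$ on indicator vectors, and their sum satisfies $p(-x)\le\beta p(x)$. Apply Theorem 3 with $\alpha=\beta$ and accuracy $\varepsilon/2$.

(ii) The first two losses are positive parts of affine functions. The third has the form (17), since
$$\log(1+e^u)=\max_{0\le\theta\le1}\big(\theta u+H(\theta)\big),$$
where $H\ge0$ is the binary entropy. In all three cases $\phi(u)\ge[u]_+$, and the corresponding term of $\omega_\mu$ is at most $[-u]_+$. So $\omega_\mu\le\beta r_\mu$ for uniform $\mu$. Apply Theorem 11 with $\alpha=\beta$ and accuracy $\varepsilon/2$. □

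*Remark 14.* For directed graphs, (i) removes the logarithmic factor from the size bound of Cen, Cheng, Panigrahi, and Sun [2]. The condition in (ii) was introduced in [13]. For the logistic loss, (ii) removes the logarithmic factors from the size bound of Munteanu and Omlor [12]. Those papers give efficient sampling algorithms. We do not know whether subsystems of the size in Theorem 3 can be found in polynomial time.
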